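# From Range to Entropy: How Many Patches Does a Masked Autoencoder Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the masking ratio $m$ makes a masked autoencoder (MAE) draw on more distant pixels. Yet the spatial entropy of its Jacobian has been observed to respond mostly to the patch size $p$. We explain this for the optimal nonlinear MAE on Gaussian images with a $1/f^2$ spectrum. Under random masking the spatial entropy is $\log p+\log\log\frac{e}{1-m}+O(1)$, although the range grows polynomially in $1/(1-m)$. We also prove that every masking strategy makes the MAE read an effective number of at least $(1-o(1))\log\frac1{1-m}$ patches as $m\to1$, and that random masking attains this bound, including its constant. Up to constants, the count of patches extends to non-Gaussian images, where the kernel adapts to each image.

## 1. Introduction

MAEs learn visual representations by predicting hidden patches from visible ones [9]. Bisulco, Ramesh, Balestriero and Chaudhari [1] argue that the masking ratio and the patch size set the spatial scale of what is learned. In their linear MAEs, both hyperparameters lengthen the reconstruction kernel. For nonlinear MAEs they measure the *spatial entropy* of the input-output Jacobian. It grows with the patch size, but they find the effect of the masking ratio to be much weaker.

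Their analysis does not account for this asymmetry. Entropy counts how many inputs a prediction uses, and a higher masking ratio affects that count in two opposite ways: the kernel reaches farther, and less of what it reaches is visible. We therefore ask *how many patches an MAE reads, and how small the choice of mask can make that number.*

In two dimensions the two effects cancel up to a logarithm. Our contributions are the following.

1. We prove a sharp lower bound, valid for every masking strategy, on the effective number of patches read. Random masking is asymptotically extremal.
2. We find the limiting Jacobian under random masking, and determine its spatial entropy up to an additive constant for all $m$ and $p$.
3. We show that the logarithmic count persists for non-Gaussian convex priors, for every image.

## 2. Optimal Masked Autoencoders

We tile the pixel lattice $\mathbb Z^2$ by $p\times p$ patches. The image $\phi$ occupies a window of $n\times n$ patches, and pixels outside the window are treated as visible. Given those, the image has density proportional to
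$$\exp\Big(-\sum_{x\sim y}W(\phi_x-\phi_y)\Big),$$
where the sum runs over edges that touch the window. The potential $W$ is smooth and even, with $\kappa^{-1}\le W''\le\kappa$. The choice $W(t)=t^2/2$ gives the **Gaussian free field**, whose $1/f^2$ power spectrum approximates that of natural images [6]. Constants $c,C>0$ depend only on $\kappa$.

A mask hides a union $U$ of patches in the window. A **masking strategy** with ratio $m\in(0,1)$ is any distribution of masks, independent of the image, with $\mathbb E|U|=mn^2p^2$. A single fixed mask is an example. **Random masking** hides each patch independently with probability $m$. We write
$$q=1-m,\qquad \Lambda=\log\frac eq,\qquad \xi=p\sqrt{\frac{\Lambda}{4\pi q}},$$
and assume throughout that $n\ge1/q$.

Among all functions of the mask and the visible pixels, the squared reconstruction loss is minimized by $h_x=\mathbb E[\phi_x\mid\phi_{U^c}]$. For a hidden pixel $x$, a visible pixel $a$ and a visible patch $P$, let
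$$J_x(a)=\frac{\partial h_x}{\partial\phi_a},\qquad \omega_x(P)=\sum_{a\in P}J_x(a).$$
By Lemma 6, $J_x$ is the law of the point $Y$ at which a random walk from $x$ leaves $U$. In particular, it is a probability distribution. The spatial entropy of [1] and its patch-level version are
$$S_x=-\sum_aJ_x(a)\log J_x(a),\qquad H_x=-\sum_P\omega_x(P)\log\omega_x(P).$$
We average over masks and hidden pixels using $\langle F\rangle=\mathbb E\big[\sum_{x\in U}F_x\big]/\mathbb E|U|$. The **effective number of patches read** is
$$N=\Big\langle\sum_P\omega_x(P)^2\Big\rangle^{-1}.$$
If every prediction weighted $k$ patches equally, $N$ would equal $k$. Jensen's inequality gives $1\le N\le e^{\langle H\rangle}$.

The rest of this section concerns the Gaussian free field. Proofs are in the appendices.

### 2.1. How few patches can an MAE read?

**Theorem 1.** *For every patch size and every masking strategy,*
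$$N\ge\Lambda-\log\Lambda-C.$$

The theorem rests on an inequality for the exit distributions of an arbitrary finite set. Let $Lf(x)=\sum_{y\sim x}(f(x)-f(y))$, and let $\pi_t$ be the kernel of $e^{-tL}$. With $Z$ standard normal, define
$$D_r(z)=\mathbb E\int_0^{r^2Z^2/2}\pi_t(z)\,dt.$$
This is a logarithmic kernel cut off at scale $r$, roughly $\frac1{2\pi}\log_+(r/|z|)$.

**Proposition 2.** *Let $U\subset\mathbb Z^2$ be finite, with outer vertex boundary $\partial U$. Let $Y,Y'$ be the exit points of two independent simple random walks from $x$. For all $r\ge1$,*
$$\sum_{x\in U}\mathbb E_x\big[D_r(Y-Y')-D_r(Y-x)\big]\le\Big(\frac1{4\pi}+\frac Cr\Big)\big(|U|+|\partial U|\big).$$

Take $r$ slightly below $p/\sqrt q$. Few hidden pixels are that close to a visible patch, so the second term on the left is negligible. The first is at least about $\Lambda/4\pi$ whenever the two walks exit through the same patch. This event therefore has average probability at most about $1/\Lambda$.

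### 2.2. What does an MAE read under random masking?

Let $K(z)=K_0(|z|)/2\pi$, where $K_0$ is the modified Bessel function. This is the probability density on $\mathbb R^2$ with Fourier transform $(1+|k|^2)^{-1}$. Write $[P]$ for the square of area $p^2$ that a patch occupies.

**Theorem 3.** *Under random masking, let $m\to1$ and $qn\to\infty$, with $p$ arbitrary. Then*
$$N=(1+o(1))\Lambda,\qquad \langle H\rangle=\log\Lambda+c_*+o(1),$$
*where $c_*=-\log2-\int_0^\infty tK_0(t)\log K_0(t)\,dt\approx0.8$. Moreover, summing over visible patches in or adjacent to the window,*
$$\Big\langle\sum_P\Big|\omega_x(P)-\frac1{q\xi^2}\int_{[P]}K\Big(\frac{y-x}\xi\Big)dy\Big|\Big\rangle\to0.\tag{1}$$

Together with Theorem 1, this says that **random masking asymptotically minimizes the effective number of patches read, among all strategies with the same ratio.** The kernel has range $\xi$, but a disc of that radius contains only about $\Lambda/4$ visible patches.

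**Remark.** For $p=1$, full rank, and a covariance $\Sigma$ with constant diagonal $\sigma^2$, the linear MAE of [1] has kernel $(qI+m\sigma^2\Sigma^{-1})^{-1}$. Formally setting $\Sigma^{-1}=L$ gives the same Bessel shape as (1), with squared range $m\sigma^2/q$. The nonlinear optimum replaces the pixel variance $\sigma^2$ by $\Lambda/4\pi$.

**Theorem 4.** *For all $m$ and $p$, every masking strategy satisfies $\langle S\rangle\ge\log p+\log\Lambda-C$. Under random masking,*
$$\Big|\langle S\rangle-\log p-\log\log\frac e{1-m}\Big|\le C.$$

The term is $\log p$, and not $2\log p$, because only the boundary of a patch is read. This agrees with the preference for patch boundaries that [1] found in linear MAEs on an Ising chain.

> **Section Summary**
> 1. No strategy makes the MAE read fewer than about $\log\frac1{1-m}$ patches, and random masking makes it read that many.
> 2. Spatial entropy is logarithmic in the patch size and doubly logarithmic in $1/(1-m)$.

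## 3. Understanding Image-Adaptive Kernels

When $W$ is not quadratic, $h_x$ is nonlinear in the visible pixels. Its Jacobian changes from image to image, as it does for the Transformers in [1]. The number of patches it uses keeps the same order.

**Theorem 5.** *Let $W$ be any potential as in Section 2. Assign arbitrary values to the visible pixels, possibly depending on the mask.*

*(a) Every masking strategy satisfies $e^{\langle H\rangle}\ge N\ge c\Lambda$.*

*(b) Random masking satisfies $e^{\langle H\rangle}\le C\Lambda$ and*
$$\big\langle\mathbb P_x(|Y-x|>s\xi)\big\rangle\le Cs^{-1/6}\qquad(s\ge1).\tag{2}$$

> **Section Summary**
> 1. The image can change which patches are read.
> 2. Under random masking, it changes their effective number by at most a constant factor.

## 4. From theory to practice: Choosing a mask

The following consequences are for Gaussian images.

**Which hyperparameter controls spatial entropy?** In the leading terms of Theorem 4, doubling the patch size has the same effect as squaring $e/(1-m)$. The masking ratio mainly changes the range, so range and entropy should be measured separately.

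**Can another mask do much more at the same ratio?** Yes. Keep every $k$th row of patches visible, where $k\ge2$ divides $n$ and $q=1/k$. Let $\delta_x$ be the distance from $x$ to $U^c$. Each hidden component is a rectangle, so comparison with the half-plane Poisson kernel gives $J_x(a)\le C/\delta_x$. Hence $\sum_P\omega_x(P)^2\le C\min(1,p/\delta_x)$. Averaging gives $N\ge c/(q\Lambda)$, which is exponential in the value for random masking.

**Does the same law hold for volumes?** No. For the free field on $\mathbb Z^3$ with cubic patches, $\omega_x(P)$ is at most the probability of ever hitting $P$, which is at most $C/(1+d(x,P)/p)$. Let $M$ count the visible patches adjacent to $U$. Splitting at $d(x,P)=p/\sqrt q$ gives
$$\sum_{x\in U}\sum_P\omega_x(P)^2\le CMp^3q^{-1/2}+C\sqrt q\,|U|.$$
Since $\mathbb EM\le7qn^3$, every strategy has $N\ge cq^{-1/2}$.

## 5. Related Work

Theories of MAEs have addressed the link to contrastive learning [18], latent hierarchies [11], and feature recovery under mask resampling [14]. Xie and Alanwar [17] compare mask geometries experimentally, with harmonic inpainting as one baseline. The closest work is [1], which measures the spatial entropy of MAE Jacobians but proves no bound on it.

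That many small random obstacles act like a constant killing rate is classical [15]. The scale $\xi$ comes from the law of large numbers for the range of a planar walk [5]. Bolthausen and Velenik [3] use Bernoulli obstacles to find the variance and correlation length of a pinned free field. We therefore do not claim the scale $\xi$ or the mask-averaged kernel $K$ as new. Our results concern how the weight is divided among patches once the mask is drawn, and how that compares with all other masks.

Work on the dimension of harmonic measure [10] and its lattice analogues [2, 12] describes the size of its support from a fixed pole. Theorem 1 instead bounds its concentration after averaging over poles, in terms of obstacle density alone. We know of no earlier sharp bound of this kind. The commutator step in its proof is inspired by the sum rules of Harrell and Stubbe [8] and by Stubbe's monotonicity argument [16].

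## 6. Conclusion

On $1/f^2$ images, a high masking ratio makes an optimal MAE look far away while reading only logarithmically many patches. No strategy makes it read asymptotically fewer than random masking does. This gives a mechanism for the asymmetry observed in [1].

The results concern population optima for model images, and we have not tested them on trained networks. The constants $C$ are not evaluated, so the theorems give no numerical prediction at ratios such as $0.75$. We prove the pixel-level lower bound only in the Gaussian case. Finally, random masking minimizes $\langle H\rangle$ to within $c_*+o(1)$, and we leave open whether it does so to within $o(1)$.

---

# Supplementary Material

We write $(f,g)$ for the $\ell^2$ inner product, $\mathcal E(f)=(f,Lf)$, and $\psi(u)=\min(u^{-1/4},u^{-3})$. The number $M$ of visible patches adjacent to $U$ satisfies
$$\mathbb EM\le qn^2+4n\le5qn^2.$$
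Lemmas 6 and 7 and the standard estimates (9)–(11) are collected in Appendix E.

## A. Arbitrary masks: The sharp bound

### Proof of Proposition 2

Let $G$ be the inverse of $L$ restricted to $U$, extended by zero, and let $g_x=G(x,\cdot)$. The exit law $J_x$ satisfies $Lg_x=\delta_x-J_x$, where $\delta_x$ here denotes the point mass.

Fourier integrals are over $[-\pi,\pi]^2$ with normalized measure. Put $e_k(y)=e^{-ik\cdot y}$ and $\hat f(k)=\sum_yf(y)e_k(y)$. The symbol of $L$ is $\lambda(k)=4-2\cos k_1-2\cos k_2$. Since $\mathbb Ee^{-tZ^2/2}=(1+t)^{-1/2}$,
$$\hat D_r=\frac{1-T}{\lambda},\qquad T=(1+r^2\lambda)^{-1/2}.$$
Define
$$\Gamma(k,k')=(e_k,Ge_{k'}),\qquad\gamma(k)=\Gamma(k,k)\ge0,\qquad\beta(k)=\sum_x|\hat g_x(k)|^2.$$
The function $|\Gamma|$ is symmetric, and Parseval's identity gives $\beta(k)=\int|\Gamma(k,k')|^2dk'$.

**Step 1: Fourier form.** Let $Q$ be the left side of the proposition. From $e^{ik\cdot x}\hat J_x=1-\lambda e^{ik\cdot x}\hat g_x$ we obtain
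$$\sum_{x\in U}\Big(|\hat J_x|^2-\operatorname{Re}\,e^{ik\cdot x}\hat J_x\Big)=\lambda^2\beta-\lambda\gamma.$$
Thus $Q=\int(1-T)(\lambda\beta-\gamma)$. Also $\int\lambda\beta=\operatorname{Tr}(GLG)=\operatorname{Tr}G=\int\gamma$. Therefore
$$Q=\int T\gamma-\int T\lambda\beta.\tag{3}$$

**Step 2: a commutator identity.** Multiplication by the coordinate $x_j$ commutes with restriction to $U$. Hence, for every $U$,
$$[x_j,G]=-G[x_j,L]G.$$
We have $\partial_j\gamma=(e_k,i[x_j,G]e_k)$, and $i[x_j,L]$ is the convolution operator with eigenvalue $\partial_j\lambda(k')=2\sin k'_j$ on $e_{k'}$. With $s(k)=(\sin k_1,\sin k_2)$, it follows that
$$\nabla\gamma(k)=-2\int|\Gamma(k,k')|^2s(k')\,dk'.\tag{4}$$

Set $\tilde T=(1+r^2|s|^2)^{-1/2}$ and $F=\tilde Ts/2$. As a function of $s$, the field $F$ is the gradient of the convex function $\sqrt{1+r^2|s|^2}/(2r^2)$. Hence
$$(F(k)-F(k'))\cdot(s(k)-s(k'))\ge0.$$
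Integrating by parts, and then using (4) and the symmetry of $|\Gamma|$, gives
$$\int\gamma\operatorname{div}F=2\iint|\Gamma|^2F(k)\cdot s(k')\le2\int\beta\,F\cdot s=\int\beta\,\tilde T|s|^2\le\int\beta\,T\lambda.$$
The last step holds because $|s|^2\le\lambda$ and $t\mapsto t/\sqrt{1+r^2t}$ is increasing. By (3),
$$Q\le\int\gamma\,(T-\operatorname{div}F).\tag{5}$$

**Step 3: a bound on $\gamma$.** The function $v=Ge_k$ is supported on $U$ and satisfies $\mathcal E(v)=\gamma$. We can write $\lambda\gamma=(v,Le_k)$ as the sum of $\overline{\nabla v}\,\nabla e_k$ over edges that touch $U$. There are at most $|U|+|\partial U|$ such edges in each coordinate direction. Cauchy–Schwarz gives $\lambda\gamma\le\sqrt{\gamma\lambda(|U|+|\partial U|)}$, that is,
$$\lambda\gamma\le|U|+|\partial U|.\tag{6}$$

**Step 4: the constant.** Differentiation gives
$$\operatorname{div}F=\tilde T\Big(1-\frac\lambda4\Big)-\frac{r^2\tilde T^3}2\sum_j\sin^2k_j\cos k_j.$$
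Since $T\le\tilde T$, equations (5) and (6) yield
$$Q\le(|U|+|\partial U|)\int\Big(\frac{\tilde T}4+\frac{r^2\tilde T^3|s|^2}{2\lambda}\Big).$$
We have $\int\tilde T\le r^{-1}\int|s|^{-1}\le C/r$. On $|k|>1$ the second term is at most $C\tilde T$. On $|k|\le1$, use $|s|^2\le\lambda$ and change variables from $k$ to $s$. That part is at most
$$\frac1{4\pi^2}\int_{|s|\le1}\frac{r^2(1+C|s|^2)}{2(1+r^2|s|^2)^{3/2}}\,ds\le\frac1{4\pi}+\frac Cr.\qquad\blacksquare$$

### Proof of Theorem 1

Since $N\ge1$, we may assume that $q$ is small. Let $r\ge p$. Because $D_r\ge0$, Lemma 7(b) gives
$$\mathbb E_xD_r(Y-Y')\ge\Big(\frac1{4\pi}\log\frac{r^2}{p^2}-C\Big)\sum_P\omega_x(P)^2.$$
By both parts of Lemma 7,
$$\sum_{x\in U}\mathbb E_xD_r(Y-x)\le C\sum_{P\text{ adjacent to }U}\ \sum_{x\notin P}\psi\big(d(x,P)/r\big)\le CMr^2.$$
Also $|\partial U|\le4pM\le4Mr^2$. Apply Proposition 2 and average over the mask to get
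$$\Big(\log\frac{r^2}{p^2}-C\Big)\frac1N\le1+\frac Cr+Cq\frac{r^2}{p^2}.$$
Choose $r^2=p^2/(q\Lambda)$, which is at least $p^2$. The right side is then at most $1+C/\Lambda$, and $\log(r^2/p^2)=\Lambda-\log\Lambda-1$. The theorem follows. $\blacksquare$

## B. Non-Gaussian images: Proof of Theorem 5

### Part (a)

We may assume $m\ge1/2$. Fix the mask and a visible patch $P$, and put $V=\sum_{x\in U}\omega_x(P)$. For $R\ge2p$, let $\alpha(x)$ be the probability that the walk of Lemma 6, continued after leaving $U$, hits $P$ by time $R^2$.

By Lemma 7(a), the expected time spent in $P$ before time $2R^2$ is at most $Cp^2\psi(d(x,P)/R)$. Given a hit by time $R^2$, the lower bound (10) shows that this expected time is at least
$$c\int_{2p^2}^{R^2}\frac{p^2}t\,dt\ge cp^2\log(R/p).$$
Therefore $\alpha(x)\le C\psi(d(x,P)/R)/\log(R/p)$, and
$$\sum_{x\in U}\alpha(x)^2\le\frac{CR^2}{\log^2(R/p)}.$$

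Now apply the Markov property at time $R^2$, conditionally on the jump rates. The upper bound (9) and the stationarity of the rates give
$$\omega_x(P)\le\alpha(x)+CV/R^2.$$
Multiply by $\omega_x(P)$, sum over $x$, and use $2\alpha\omega\le\alpha^2+\omega^2$. With $v=e^2+V/p^2$ and $R^2=p^2v\log v$, we obtain
$$\sum_{x\in U}\omega_x(P)^2\le\frac{CR^2}{\log^2(R/p)}+\frac{CV^2}{R^2}\le\frac{Cp^2v}{\log v}\le Cp^2\Big(q^{-1/2}+\frac v\Lambda\Big).$$
The last step separates the cases $v\le q^{-1/2}$ and $v>q^{-1/2}$.

Over the $M$ patches adjacent to $U$, the values $v$ sum to $e^2M+|U|/p^2$. Averaging over the mask gives $1/N\le C(\sqrt q+1/\Lambda)\le C/\Lambda$. $\blacksquare$

### Part (b)

Under $\langle\cdot\rangle$, the pixel $x$ is uniform in the window and its patch is hidden. The other patches of the window are visible independently with probability $q$. Note that $\xi\ge cp$.

**Step 1: survival of simple random walk.** Let $\tau_0$ be its exit time from $U$, and let $\mathcal N_t$ count the patches it visits by time $t$. Then
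$$\langle\mathbb P_x(\tau_0>t)\rangle\le\mathbb E\,m^{\mathcal N_t-1}\le\mathbb E\frac1{q\mathcal N_t}.$$
If $t_P$ is the time spent in $P$ up to time $t$, then $1/\mathcal N_t\le t^{-2}\sum_Pt_P^2$. The Markov property and (9) give $\mathbb E\sum_Pt_P^2\le Ctp^2\log(e+t/p^2)$. Substituting $t=s\xi^2$ bounds the survival probability by $C\log(e+s)/s$ for $s\ge1$. Hence
$$\langle\mathbb P_x(\tau_0>s\xi^2)\rangle\le Cs^{-1/2}\qquad(s>0).\tag{7}$$

**Step 2: survival with arbitrary rates.** For $\theta>0$ let $u(x)=1-\mathbb E_xe^{-\tau_0/\theta}$. Then $u$ vanishes off $U$, and $Lu=(1-u)/\theta$ on $U$. Integrating (7) against an exponential time gives $\langle u\rangle\le C\xi/\sqrt\theta$.

For $w$ supported on $U$ we have $\mathcal E(w)\ge\sum_Uw^2Lu/u$. This follows by summing
$$(w_x-w_y)^2\ge(u_x-u_y)\big(w_x^2/u_x-w_y^2/u_y\big)$$
over edges, with $w^2/u$ read as zero off $U$. If also $0\le w\le1$, then
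$$\|w\|^2\le\sum_U(1-u)w^2+\sum_Uu\le\theta\,\mathcal E(w)+\sum_Uu.\tag{8}$$

Condition on the jump rates and fix $t$. Let $w_\sigma(x)$ be the probability that the walk started from $x$ at time $t-\sigma$ stays in $U$ until time $t$. The backward equation gives $\frac d{d\sigma}\|w_\sigma\|^2\le-2\kappa^{-1}\mathcal E(w_\sigma)$. Thus $\|w_\sigma\|$ decreases, and $\int_0^t\mathcal E(w_\sigma)\,d\sigma\le\kappa|U|/2$. Averaging (8) over $\sigma\in[0,t]$ yields
$$\|w_t\|^2\le\frac{\kappa\theta}{2t}|U|+\sum_Uu.$$
Take $t=s\xi^2$ and $\theta=s^{2/3}\xi^2$. By Cauchy–Schwarz, the exit time $\tau$ satisfies $\langle\mathbb P_x(\tau>s\xi^2)\rangle\le Cs^{-1/6}$.

**Step 3: displacement.** By (9), the expected displacement over any time interval of length at most $t$ is at most $C(1+\sqrt t)$. If the walk leaves a ball of radius $\rho$ around $x$ by time $t$, then its position at time $t$ is farther than $\rho/2$ either from $x$ or from the exit point. This has probability at most $C(1+\sqrt t)/\rho$. Taking $t=s\xi^2$ and $\rho=s\xi$, and using Step 2, proves (2).

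**Step 4: entropy.** Let $A_x=\sum_P(1+d(x,P)/\xi)^{-3}$, summed over visible patches adjacent to $U$. Comparing $\omega_x$ with these normalized weights, Gibbs' inequality gives
$$H_x\le\log A_x+3\,\mathbb E_x\log(1+|Y-x|/\xi).$$
The last term has bounded average by (2). Patches inside the window contribute at most $Cq\xi^2/p^2$ to $\langle A\rangle$. The $4n$ patches bordering the window contribute at most $C\xi^2/(np^2)$. So $\langle A\rangle\le C\Lambda$, and Jensen's inequality gives $\langle H\rangle\le\log\Lambda+C$. $\blacksquare$

## C. Random masks: Proof of Theorem 3

**Step 1: the averaged exit law.** We show that $(Y-x)/\xi$ converges in law to the density $K$. The argument is classical, and we include it to obtain uniformity in $p$.

Let $\tau_P$ be the hitting time of a patch $P$ by simple random walk. Fix $\mu>0$. By (11), uniformly in $y\in P$,
$$\int_0^\infty e^{-\mu t/\xi^2}\sum_{a\in P}\pi_t(a-y)\,dt=p^2\Big(\frac1{4\pi}\log\frac{\xi^2}{p^2}+O_\mu(1)\Big)=(1+o(1))\,q\xi^2.$$
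For an arbitrary starting point $y$, these integrals sum over $P$ to $\xi^2/\mu$. The strong Markov property at $\tau_P$ therefore gives, uniformly in $y$,
$$f_y(\mu):=q\sum_P\mathbb E_ye^{-\mu\tau_P/\xi^2}\to\frac1\mu.$$
Each $f_y$ is convex, so also $f_y'(1)\to-1$.

Let $\zeta$ be an independent exponential variable of mean one. The Markov property and lack of memory give
$$\mathbb E_x\big(q\mathcal N_{\zeta\xi^2}\big)^2\le2\sup_yf_y(1)^2\to2,\qquad\mathbb E_x\big[\zeta\,q\mathcal N_{\zeta\xi^2}\big]=f_x(1)-f_x'(1)\to2.$$
Since $\mathbb E\zeta^2=2$, we get $\mathbb E_x(q\mathcal N_{\zeta\xi^2}-\zeta)^2\to0$. By monotonicity, $q\mathcal N_{s\xi^2}\to s$ in probability, locally uniformly in $s$.

Suppose first that the mask is independent over the whole plane. List the patches in the order in which the walk discovers them. The index of the first visible one is a shifted geometric variable with parameter $q$, independent of the walk. Thus $\tau/\xi^2$ is asymptotically an independent exponential variable. By Donsker's theorem, $(Y-x)/\xi$ converges to Brownian motion with generator $\Delta$ evaluated at that time, which has density $K$. Since $\xi=o(np)$, the walk reaches the edge of the window with probability tending to zero. The same limit therefore holds in the window.

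**Step 2: the individual weights.** Define a measure $\nu$ on pairs $(z,w)$ by
$$\int F\,d\nu=\frac1{q\xi^2}\Big\langle\sum_P\int_{[P]}F\Big(\frac{y-x}\xi,\ \frac\Lambda{4\pi}\omega_x(P)\Big)dy\Big\rangle,$$
with the sum as in (1). It has three properties.

- Its $z$-marginal has density at most $1+4/(qn)$, tending to $1$ at each $z\ne0$.
- By Step 1, $\int wf(z)\,d\nu\to\int Kf$ for continuous compactly supported $f$.
- We have $\int w^2d\nu=\Lambda/(4\pi N)$, which is bounded by Theorem 1.

Approximating $K$ in $L^2$ gives $\int wK\,d\nu\to\int K^2$. By Plancherel's theorem, $\int K^2=1/4\pi$. Consequently
$$0\le\int(w-K(z))^2d\nu=\frac1{4\pi}\Big(\frac\Lambda N-1\Big)+o(1).$$
Theorem 1 says that the right side is at most $o(1)$. Hence $N/\Lambda\to1$ and $\int(w-K)^2d\nu\to0$.

Cauchy–Schwarz on bounded sets and the tail bound (2) now give $\int|w-K|\,d\nu\to0$. This implies (1).

**Step 3: entropy.** With $\eta(w)=-w\log w$,
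$$\langle H\rangle=\log\frac\Lambda{4\pi}+\int\eta(w)\,d\nu.$$
For every $\varepsilon>0$,
$$|\eta(w)-\eta(K)|\le\varepsilon(1+w^2+K^2)+C_\varepsilon|w-K|.$$
So on each disc $|z|\le R$, the integral converges to that of $\eta(K)$. Outside the disc we use
$$-w^2\le\eta(w)\le3w\log(1+|z|)+(1+|z|)^{-3}.$$
By Step 2 and (2), both bounds have integrals over $|z|>R$ that vanish as $m\to1$ and then $R\to\infty$. Thus $\int\eta(w)\,d\nu\to-\int K\log K$. Polar coordinates give the stated value of $c_*$. $\blacksquare$

## D. Spatial entropy: Proof of Theorem 4

The exit point lies on the boundary of a patch, so $S_x\le H_x+\log(4p)$. The upper bound follows from Theorem 5(b).

For the lower bound, let $\delta_x=d(x,U^c)$. We claim that
$$S_x\ge\log\min(p,\delta_x)-\log\sum_P\omega_x(P)^2-C.$$
Under $\langle\cdot\rangle$, the pixel $x$ is uniform within its hidden patch, so $\langle\log_+(p/\delta_x)\rangle\le C$. The claim and Jensen's inequality then give $\langle S\rangle\ge\log p+\log N-C$. Theorem 1 and $N\ge1$ give $N\ge c\Lambda$, as required.

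To prove the claim, put $b=\lfloor\min(p,\delta_x)/20\rfloor$. If $b<10$, it follows from $S_x\ge H_x\ge-\log\sum_P\omega_x(P)^2$. Otherwise, partition the boundary pixels of each visible patch into straight segments $I$ of between $b$ and $2b$ pixels. Let $B_I(\rho)$ be the ball of radius $\rho$ around a central pixel of $I$. Then $x\notin B_I(16b)$.

From any point of $B_I(8b)$, the walk has probability at least $c$ of hitting $I$ within time $b^2$ without leaving $B_I(16b)$. The Markov property therefore gives
$$c\sum_{y\in B_I(8b)}G(x,y)\le\mathbb E_x\int_0^\tau\mathbf 1\{\tau\le t+b^2,\ Y\in B_I(16b)\}\,dt\le b^2J_x(B_I(16b)).$$
The function $G(x,\cdot)$ is nonnegative and subharmonic away from $x$. By the sub-mean-value inequality, it is at most $CJ_x(B_I(16b))$ on $B_I(5b)$.

Let $a$ be the $j$th pixel of $I$, counted from the nearer end. A walk started next to $a$ reaches distance $j$ before hitting $I$ with probability at most $C/j$, by gambler's ruin. From there, it leaves $B_I(4b)$ before hitting $I$ with probability at most $C\sqrt{j/b}$, by the Beurling estimate [13, §6.8]. Since $G(x,\cdot)$ vanishes on $I$,
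$$J_x(a)=\sum_{y\sim a}G(x,y)\le C(bj)^{-1/2}J_x(B_I(16b)).$$

Each ball $B_I(16b)$ meets boundedly many segments, and each segment meets boundedly many such balls. Therefore
$$\sum_aJ_x(a)^{3/2}\le\frac C{\sqrt b}\sum_IJ_x(I)^{3/2}\le\frac C{\sqrt b}\sum_P\omega_x(P)^{3/2}\le\frac C{\sqrt b}\Big(\sum_P\omega_x(P)^2\Big)^{1/2}.$$
Jensen's inequality gives $S_x\ge-2\log\sum_aJ_x(a)^{3/2}$, which proves the claim. $\blacksquare$

## E. Supporting lemmas

Fix the mask and the visible values. Let $\phi(t)$ be the stationary Langevin diffusion for the conditional law of the hidden pixels. Given this diffusion, let $X_t$ cross each edge $yz$ touching $U$ at rate $W''(\phi_y(t)-\phi_z(t))$, and every other edge at rate $1$. Let $\tau$ be its exit time from $U$, and let $Y=X_\tau$. For the Gaussian free field, $X$ is simple random walk with generator $-L$.

**Lemma 6.** $J_x(a)=\mathbb P_x(Y=a)$.

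*Proof.* Differentiating the conditional mean gives $J_x(a)=\operatorname{Cov}(\phi_x,F)$, where $F=\sum_{y\in U,\,y\sim a}W'(\phi_y-\phi_a)$. The Helffer–Sjöstrand representation [4] states that, for smooth $F$ with bounded gradient,
$$\operatorname{Cov}(\phi_x,F)=\mathbb E_x\int_0^\tau(\partial_{X_t}F)(\phi(t))\,dt.$$
The integrand is the rate at which the walk jumps to $a$. $\blacksquare$

For any symmetric time-dependent rates in $[\kappa^{-1},\kappa]$, the transition probabilities over an interval of length $t$ obey the Nash–Aronson bounds [7, Appendix B]:
$$p_t(x,y)\le\frac C{1\vee t}\exp\Big(-\frac{c|x-y|}{1\vee\sqrt t}\Big),\tag{9}$$
$$p_t(x,y)\ge\frac c{1\vee t}\quad\text{if }|x-y|^2\le t.\tag{10}$$
For simple random walk we also use the local limit theorem [13, Chapter 2]:
$$\Big|\pi_t(z)-\frac1{4\pi t}\Big|\le\frac{C(1+|z|^2)}{t^2}\qquad(t\ge1).\tag{11}$$

**Lemma 7.** *Let $R,r\ge p$.*

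*(a) For $x\ne y$, we have $\int_0^{2R^2}p_t(x,y)\,dt\le C\psi(|x-y|/R)$. For $i=1,2$ and any patch $P$, we have $\sum_{x\notin P}\psi(d(x,P)/R)^i\le CR^2$.*

*(b) For $z\ne0$, we have $D_r(z)\le C\psi(|z|/r)$. For $|z|\le2p$, we have $D_r(z)\ge\frac1{4\pi}\log(r^2/p^2)-C$.*

*Proof.* (a) By (9), the integral is at most $C(1+\log(R/|x-y|))$ when $|x-y|\le R$, and at most $Ce^{-c|x-y|/R}$ otherwise. For the sum, at most $C(p+j)$ pixels lie at distance in $[j,j+1)$ from $P$. Both $\psi(u)^i$ and $u\psi(u)^i$ are integrable on $(0,\infty)$, so the sum is at most $C(pR+R^2)$.

(b) Apply (a) with $R=r(1+|Z|)$. Since $\psi(u/b)\le b^3\psi(u)$ for $b\ge1$, averaging over $Z$ gives the upper bound. For the lower bound, (11) and $\mathbb P(r^2Z^2/2\le t)\le C\sqrt t/r$ give
$$D_r(z)\ge\int_{p^2}^{r^2}\Big(\frac1{4\pi t}-\frac{Cp^2}{t^2}-\frac C{r\sqrt t}\Big)dt\ge\frac1{4\pi}\log\frac{r^2}{p^2}-C.\qquad\blacksquare$$
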